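\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Multiplier Bounds\\
for Constrained Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Context}

A requirement on a Machine Learning (ML) model, such as a limit on unfairness,
is often enforced by adding a penalty to the training loss. Given a parameter
set $W$, a loss $L : W \to \mathbb{R}$ and violation measures
$C : W \to \mathbb{R}^m$, one chooses \emph{multipliers} $\lambda \geq 0$ and
minimizes:
\begin{equation}
    F(w) = L(w) + \lambda^\top C(w). \label{eq:F}
\end{equation}
For instance, $C_j(w)$ may be the absolute difference between the acceptance
rates of two groups. Training is then repeated with new multipliers until the
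violations are acceptable.

Lombardi, Baldo, Borghesi and Milano \cite{lombardi} studied which constrained
optima can be reached in this way. Their main result
\cite[Theorem~2]{lombardi} is a necessary and sufficient system of coupled
inequalities, in which each multiplier is bounded by ratios that involve all
the others. The system may have no solution, so tuning may miss an optimum.
This limitation of weighted sums is classical \cite{everett,ehrgott}, and has
recently been emphasized for deep learning \cite{ramirez}.

This note gives a shorter proof of that theorem, with no added assumptions.
It rests on one observation: \emph{each ratio is the multiplier it bounds, plus
a rescaled difference of two values of $F$}. The multiplier therefore cancels,
and only the sign of that difference remains.

\section{Analysis}

The only earlier proof of the theorem in this form that we know is the one in
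\cite{lombardi}; we compare the two arguments below. Trading a bound on a ratio
for the sign of a difference is a standard device of fractional programming
\cite{jagannathan,dinkelbach}, and our cancellation is an instance of it. No
result from the literature is assumed.

The regularized and the constrained problem are:
\begin{align}
    \mathbf{PR}(\lambda):\ &\ \argmin_{w \in W} F(w), \\
    \mathbf{PC}(\theta):\ &\ \argmin_{w \in W} \{ L(w) \mid C(w) \leq \theta \},
\end{align}
where $\theta \in \mathbb{R}^m$ and vectors are compared componentwise. The set
$W$ and the functions $L$ and $C$ are arbitrary. For a fixed $w^* \in W$ and any
function $g$ on $W$, we write $\Delta g(w) = g(w) - g(w^*)$. Thus $w^*$ is
optimal for PR($\lambda$) exactly when $\Delta F \geq 0$ throughout $W$.

\paragraph{From Regularized to Constrained Optima}

We first recall why tuning is a reasonable strategy. The following fact is due
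to Everett \cite{everett} and is also \cite[Theorem~1]{lombardi}. The main proof
does not use it.

\begin{theorem}
If $w^*$ is optimal for $\mathrm{PR}(\lambda)$ with $\lambda \geq 0$, then it is
optimal for $\mathrm{PC}(C(w^*))$.
\end{theorem}

\begin{proof}
If $\Delta C(w) \leq 0$, then $\Delta L(w) \geq \Delta F(w) \geq 0$.
\end{proof}

\paragraph{From Constrained to Regularized Optima}

The main theorem describes when the converse holds.

\begin{theorem}[Lombardi, Baldo, Borghesi and Milano]\label{thr:main}
Let $w^*$ be optimal for $\mathrm{PC}(\theta)$ and let $\lambda \geq 0$. Then
$w^*$ is optimal for $\mathrm{PR}(\lambda)$ if and only if, for every
$j = 1, \dots, m$:
\begin{equation}
    \sup_{w :\, \Delta C_j(w) > 0} R_j(w, \lambda)
    \ \leq\ \lambda_j \ \leq
    \inf_{w :\, \Delta C_j(w) < 0} R_j(w, \lambda), \label{eq:bounds}
\end{equation}
where:
\begin{equation}
    R_j(w, \lambda) =
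    - \frac{\Delta L(w) + \sum_{k \neq j} \lambda_k \Delta C_k(w)}
           {\Delta C_j(w)}. \label{eq:R}
\end{equation}
In particular, $w^*$ is optimal for some regularized problem if and only if the
system \eqref{eq:bounds} has a solution $\lambda \geq 0$.
\end{theorem}

As usual, $\sup \emptyset = -\infty$ and $\inf \emptyset = +\infty$. The
statement in \cite{lombardi} is written with $\max$ and $\min$. Ours agrees with
it whenever these exist, and also covers the case where they do not.

\begin{proof}
The numerator in \eqref{eq:R} is $\Delta F - \lambda_j \Delta C_j$, so
$R_j = \lambda_j - \Delta F / \Delta C_j$. Cancelling $\lambda_j$ turns
\eqref{eq:bounds} into:
\begin{equation}
    \sup_{\Delta C_j > 0} \frac{-\Delta F}{|\Delta C_j|}
    \ \leq\ 0 \ \leq\
    \inf_{\Delta C_j < 0} \frac{\Delta F}{|\Delta C_j|}. \label{eq:centered}
\end{equation}
Taken over all $j$, this says exactly that $\Delta F(w) \geq 0$ whenever
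$C(w) \neq C(w^*)$. Every other $w$ is feasible for PC($\theta$), and so
satisfies $\Delta F(w) = \Delta L(w) \geq 0$ automatically.
\end{proof}

Since $W$ is arbitrary, it may be replaced by a neighborhood of $w^*$, which
gives the theorem for local optima.

The proof in \cite{lombardi} first tightens the threshold to $C(w^*)$ and
rearranges the optimality condition for PR. It then sets aside the case
$\Delta C = 0$, isolates a nonzero component of $\Delta C$, and solves for its
multiplier twice, once for each sign. The reader is left to reassemble the
resulting bounds into an equivalence. Here no second constrained problem is
introduced and no inequality is solved for a multiplier: one substitution
handles both families of bounds and both implications. The treatment of
$\Delta C = 0$ is essentially that of \cite{lombardi}. The original proof is
already elementary, and both rest on the same linear relation, so the gain lies
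in having fewer steps rather than in a new method.

\paragraph{An Unreachable Optimum}

The conclusion drawn in \cite{lombardi} also requires an instance where the
system has no solution, which is given there by a figure. An explicit one is the
following polynomial variant of the concave example in
\cite[Example~1]{ramirez}:
\begin{equation}
    W = [0, 2], \qquad L(w) = 4 - w^2, \qquad C(w) = w, \qquad \theta = 1.
\end{equation}
The unique constrained optimum is $w^* = 1$, and
$R_1(w, \lambda) = (w^2 - 1)/(w - 1) = w + 1$. Hence \eqref{eq:bounds} reads
$3 \leq \lambda \leq 1$. \emph{No multiplier yields the constrained optimum},
although every regularized problem has a minimizer.

\paragraph{Slack and Numerical Accuracy}

The cancellation also gives a meaning to the slack in the bounds. Suppose that
the system holds, and let $\ell_j$ and $u_j$ be the left and right members of
\eqref{eq:bounds}. The outer members of \eqref{eq:centered} are
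$\ell_j - \lambda_j$ and $u_j - \lambda_j$, so:
\begin{equation}
    s_j := \min\{\lambda_j - \ell_j,\ u_j - \lambda_j\}
    = \inf_{w :\, \Delta C_j(w) \neq 0} \frac{\Delta F(w)}{|\Delta C_j(w)|}.
\end{equation}
If $0 < s_j < \infty$, any $w$ that minimizes $F$ to within $\varepsilon$
therefore satisfies $|C_j(w) - C_j(w^*)| \leq \varepsilon / s_j$.

The slack may vanish, and the multiplier may have to be very large, even for
convex problems. Take $W = [0, 1]$, $L(w) = 1 - w$, $C(w) = w^2$ and
$0 \leq \theta < 1$. Then $w^* = \sqrt{\theta}$ and
$R_1(w, \lambda) = 1/(w + \sqrt{\theta})$. For $\theta > 0$ both bounds equal
$1/(2\sqrt{\theta})$, which is thus the only suitable multiplier. Neither bound
is attained, so suprema and infima are needed in Theorem~\ref{thr:main}. For
$\theta = 0$ the lower bound is $+\infty$, and no multiplier works.

\section{Conclusions}

We have proved the characterization of Lombardi, Baldo, Borghesi and Milano by a
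single cancellation, for any parameter set and any number of constraints. Once
$\lambda_j$ is subtracted, the $j$-th pair of bounds states that \emph{no model
with a different $j$-th violation has a smaller regularized loss than $w^*$}.
Constrained optimality accounts for the models whose violations all equal those
of $w^*$. The same cancellation shows that slack in the bounds limits how far
inexact training can move each violation.

\end{document}
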